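# Nearly Tight Size Bounds for Cost-Independent Models of Developing Inconsistent Military Countermeasures

Claude

*Autonomous unpublished manuscript*

A defender who faces several weapons must choose which countermeasures to develop. When all weapons rank the countermeasures alike, the choice is known to reduce to a shortest-path problem with one budget row. When the rankings are inconsistent and damages add across weapons, the known model ties several networks together with integer variables. This paper determines how far that model can be improved. We study linear and mixed-integer models whose constraints do not depend on the development costs and which minimize damage plus cost exactly for every nonnegative cost vector. Fix the number of weapons $W\ge2$, and let $N$ be the number of development options. We construct instances on which every such model with $b\le N2^{-3\sqrt{\log N}}$ integer variables needs $N^{W-o(1)}/(b+1)^{W-1}$ inequalities. No complexity assumption is used, and the integer variables may be unbounded. We also give models that attain this size up to a factor $N^{o(1)}$, for arbitrary data when $W\ge3$ and for polynomially bounded integer data when $W=2$.

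*Subject classifications:* arms race; network optimization; extended formulations; integer programming.

## 1. Introduction

In an arms race, an attacker fields new weapons and a defender answers with countermeasures (CMs). Each CM takes time and money to develop, and the damage done by a weapon at any moment depends on the best CM then available against it. The CMs are *consistent* if their order of effectiveness is the same for all weapons. This is plausible for variants of one threat, but not for threats based on different technologies.

Golany, Kress, Penn, and Rothblum (2012), henceforth GKPR, modeled the defender's decision by networks. With $N$ combinations of a CM and a development intensity, they reduced the consistent case to a resource-constrained shortest-path (RCSP) problem with $O(N^2)$ edges. Once its budget row is priced into the objective, that model is a linear program. For inconsistent CMs and additive damages they used one network per weapon and linked the networks by $N$ binary variables. For a fixed number of weapons this model also has size $O(N^2)$, but the linking constraints remain after the budget is priced. It is natural to ask how many of the integer variables a better model could avoid, and at what price in size. The NP-completeness result of GKPR does not answer this question, because it arises from the budget row and holds already for one weapon.

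Questions about model size belong to the theory of extended formulations (Yannakakis 1991). Fiorini et al. (2015) proved an exponential bound for the correlation polytope, and Kaibel and Weltge (2015) gave a short proof. Kwan et al. (2022) and Balla (2023) found polytopes with at most $n$ vertices and dimension $n^{o(1)}$ that need $n^{1-o(1)}$ inequalities. The work closest to ours allows integer variables: Hildebrand et al. (2017), Cevallos et al. (2018), and Schade et al. (2024) showed that polynomial-size models of matching, cut, stable set, and knapsack problems need many of them. Those theorems separate polynomial from superpolynomial size. In our problem all the relevant sizes are polynomial, and the task is to find the exponent.

The main contribution of this paper is the trade-off

$$
\text{number of inequalities}=\frac{N^{W\pm o(1)}}{(b+1)^{W-1}} \tag{1}
$$

for the best cost-independent model with $b$ integer variables, in the worst case over instances with a fixed number $W$ of weapons. The lower bound (Proposition 2) holds for $W\ge2$ and $b\le N2^{-3\sqrt{\log N}}$. The upper bound (Proposition 1) concerns the problem with a priced budget, and for $W=2$ it assumes polynomially bounded integer data. Two consequences stand out.

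(a) Every exact reduction of the inconsistent case to an RCSP problem on a cost-independent acyclic network needs $N^{W-o(1)}$ edges in the worst case.

(b) For $W\ge3$, at the size $O(N^2)$ of the GKPR model, the priced problem can be modeled with $N^{(W-2)/(W-1)+o(1)}$ integer variables, and this exponent cannot be lowered.

We know of no earlier lower bound on the size of models for this problem.

Section 2 defines the class of models, and §3 proves the upper bound. In §4 we develop a general bound for mixed-integer systems, and in §5 we build CM development instances to which it applies. Section 6 discusses the scope of the results.

## 2. Problem Formulation

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. The number of weapons $W\ge2$ is fixed, and asymptotic notation may hide dependence on $W$.

The horizon is $[0,T]$. Weapon $w\in[W]$ becomes operational at time $s_w\in[0,T]$, and its damage rate without any CM is $d_0^w$. A *project* is a CM together with an intensity. Project $i\in[N]$ has a completion time $t_i\in[0,T]$ and damage rates $d_i^w\in[0,d_0^w]$. These data form an *instance*. The damage under a set $\pi$ of projects is

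$$
d(\pi)=\sum_{w=1}^W\int_{s_w}^T\min\bigl(\{d_0^w\}\cup\{d_i^w:i\in\pi,\ t_i\le t\}\bigr)\,dt .
$$

For a cost vector $c\in\mathbb R_+^N$, let $c(\pi)=\sum_{i\in\pi}c_i$ and

$$
\mathrm{OPT}(c)=\min_\pi\{d(\pi)+c(\pi)\}.
$$

The price of money is absorbed into $c$. GKPR allow at most one intensity per CM. This restriction does not affect the optimum, because a slower copy of a CM can be dropped without changing the damage. We therefore call every set of projects a *policy*. There are no temporal budget constraints.

Consider a system of linear equations and inequalities in $y\in\mathbb R^N$, $z\in\mathbb R$, and any number of further variables, with some variables required to be integers. Let $\Gamma$ be its feasible set. The system is a *formulation* of the instance if

$$
\min_\Gamma\,(z+c\cdot y)=\mathrm{OPT}(c)\qquad\text{for every }c\in\mathbb R_+^N, \tag{2}
$$

with the minimum attained. Its *size* is the number of inequalities, including bounds on variables. The coefficients are real numbers that may depend on the instance in any way, but not on $c$. Some such restriction is needed, since a model made for one cost vector could simply record the answer.

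This definition covers exact models with a budget row. Suppose that $y\ge0$ on $\Gamma$ and that, for all $c\ge0$ and $C\ge0$, minimizing $z$ over $\Gamma$ subject to $c\cdot y\le C$ gives the least damage within budget $C$. Taking $C=c\cdot y$ shows that $z+c\cdot y\ge\mathrm{OPT}(c)$ at every point of $\Gamma$. Taking $C=c(\pi)$ for a policy attaining $\mathrm{OPT}(c)$ shows that equality occurs. Thus (2) holds.

In particular, program (32) of GKPR without its budget row is a formulation of size $O(N^2)$. Only its $N$ linking variables need to be integers for (2) to hold, because once they are fixed each flow is a mixture of paths through chosen projects. Similarly, consider an exact RCSP model on a cost-independent acyclic network whose edges carry damages and charge for sets of projects. Flow polytopes are integral, so it gives a formulation with no integer variables and one inequality per edge.

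## 3. Formulations with Few Integer Variables

We divide the projects into blocks, describe each block by a linear system, and use integer variables only to join the blocks.

### 3.1. Chains and Configurations

Index the projects so that $t_1\le\dots\le t_N$, and put $\tau_i^w=\max\{t_i,s_w\}$. A *chain* is an increasing, possibly empty, sequence of projects. Its *$w$-length* is the damage that weapon $w$ would cause if the defender always used the last completed project of the chain.

The $w$-length is at least the damage caused by $w$ under any policy containing the chain. Equality holds for the *$w$-effective part* of the policy, which has one project for each drop in the best available rate against $w$, namely a project that achieves the new rate.

A *configuration* assigns a chain to each weapon. Hence $\mathrm{OPT}(c)$ is the minimum, over configurations, of the total length of the chains plus the cost of their union.

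### 3.2. A Single Block

Consider $n$ consecutive projects, relabeled $1,\dots,n$. Let $G$ have vertices $0,\dots,n+1$ and all edges $(i,j)$ with $i<j$. An *inner* edge, one with $1\le i<j\le n$, has $w$-length $d_i^w(\tau_j^w-\tau_i^w)$. Other edges have length zero. A configuration in the block is a $W$-tuple of paths from $0$ to $n+1$. Its *record* consists of

- indicators $\alpha_j^w$ that path $w$ starts with $(0,j)$, for $j\in[n+1]$;
- indicators $\beta_i^w$ that path $w$ ends with $(i,n+1)$, for $i\in[n]$;
- indicators $y_j$ that some path visits $j$, for $j\in[n]$;
- the total length $\zeta$ of the paths.

The next construction moves tokens along the paths, in the manner of Fortune et al. (1980). It tracks the tokens only at shared vertices, which saves a factor $n$.

LEMMA 1. *There is a linear system of size $O(n^W+n^3)$ in $(\alpha,\beta,y,\zeta)$ and further variables such that:*

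*(i) every record extends to a solution;*

*(ii) for every solution there is a random configuration whose expected record has the same $\alpha,\beta$ and no larger $y,\zeta$.*

*If $W=2$ and the data are integers at most $U$, the size can be reduced to $O(n^2\log^2(2n)\log^2(2U))$.*

PROOF. Form an acyclic *master network* whose nodes are the vectors $p\in\{0,\dots,n+1\}^W$ with at least two equal coordinates. An arc out of $p$ chooses a vertex $j>\max_w p_w$ and a set $Y$ of at least two weapons, with $Y=[W]$ if $j=n+1$. It replaces $p_w$ by $j$ for all $w\in Y$, and we say that it *requests* $(w,p_w,j)$ for those $w$. There are $O(n^{W-1})$ nodes and $O(n^W)$ arcs.

The system contains a unit flow $\lambda$ from $(0,\dots,0)$ to $(n+1,\dots,n+1)$. For each $w$ and $0\le i\le n$, it also contains a nonnegative flow $x^{w,i}$ on the vertices $i,\dots,n+1$ of $G$. The net inflow of $x^{w,i}$ at each $j>i$ must equal the $\lambda$-flow on arcs requesting $(w,i,j)$.

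Define $\alpha^w$ and $\beta^w$ as the values of $\sum_i x^{w,i}$ on the corresponding edges, and $\zeta$ as the total length of all the flows $x^{w,i}$. Define $y_j$ as the $\lambda$-flow on arcs choosing $j$, plus the outflow at $j$ of all $x^{w,i}$ with $i<j$. This system has size $O(n^W+n^3)$.

For (i), list in increasing order the positive vertices that lie on at least two paths. Together with the sets of paths through them, they define a path in the master network. Route each request along the corresponding segment of the configuration. Every visited project is then counted exactly once in $y$.

For (ii), decompose all flows into paths. Draw a master path according to $\lambda$. For each of its requests $(w,i,j)$, draw an $(i,j)$-path from the decomposition of $x^{w,i}$, with probability proportional to its weight. The segments concatenate to a configuration in which the expected edge vector of path $w$ is $\sum_i x^{w,i}$. The union bound shows that $j$ is visited with probability at most $y_j$.

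The last assertion is proved in the appendix. $\square$

### 3.3. Multiple Blocks

Split the projects into $L\le N$ nonempty consecutive blocks of at most $\lceil N/L\rceil$ projects, and apply Lemma 1 to each. For weapon $w$, cut $[s_w,T]$ at the value $\tau_i^w$ of the last project of every block except the final one. This gives each block a window $[\theta^w,\bar\theta^w]$. Within the block, put $\tau_{n+1}^w=\bar\theta^w$.

Give the indices $j\in[n+1]$ distinct binary codes of length $\lceil\log(n+1)\rceil$, and require $\sum_j\alpha_j^w\,\mathrm{code}(j)$ to be a binary vector (cf. Vielma and Nemhauser 2011). Because $\alpha^w$ is a probability vector and the codes are vertices of a cube, $\alpha^w$ must then be a unit vector.

Let the variables $\delta^w$ and $\bar\delta^w$ represent the damage rates on entering and leaving the block. Set $\delta^w=d_0^w$ in the first block, and identify $\bar\delta^w$ with $\delta^w$ of the next block. Impose

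$$
0\le\rho_j^w\le d_0^w\alpha_j^w,\qquad
\sum_{j=1}^{n+1}\rho_j^w=\delta^w,\qquad
\bar\delta^w=\rho_{n+1}^w+\sum_{i=1}^n d_i^w\beta_i^w. \tag{3}
$$

These constraints force $\rho_j^w=\delta^w\alpha_j^w$. If $L=1$ they do so without the binary variables, which we then omit. Finally, let $z$ be the sum over the blocks of

$$
\zeta+\sum_w\Bigl[\sum_{j=1}^{n+1}\rho_j^w(\tau_j^w-\theta^w)+\sum_{i=1}^n\beta_i^wd_i^w(\bar\theta^w-\tau_i^w)\Bigr]. \tag{4}
$$

Every configuration gives a feasible point in which $z$ is its total length and $y$ indicates its union.

Conversely, take a feasible point and concatenate random configurations supplied by Lemma 1(ii). If $L>1$, the first edge of each path in each block is deterministic. Induction using (3) then shows that $\delta^w$ is the expected rate carried into the block. If $L=1$, the entering rate is itself deterministic. In both cases (4) is at least the expected length accrued in the windows of the block. Hence $z+c\cdot y\ge\mathrm{OPT}(c)$, and the system is a formulation.

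Given $0\le b\le N$, choose $L=\max\{1,\lfloor b/(W\lceil\log(N+1)\rceil)\rfloor\}$. There are at most $b$ binary variables, and $L=\Omega((b+1)/\log N)$. For $W\ge3$ the size is $O(L(N/L)^W)$. For $W=2$ we use the last assertion of Lemma 1. Formally,

PROPOSITION 1. *Suppose that $W\ge3$, or that $W=2$ and the data are integers bounded by a polynomial in $N$. For $0\le b\le N$, every instance has a formulation with at most $b$ integer variables, all binary, and size at most*

$$
\frac{N^W}{(b+1)^{W-1}}\,(\log N)^{O(1)}.
$$

## 4. A Lower Bound for Mixed-Integer Systems

This section does not refer to CMs. In §4.1 we prove a counting lemma that limits what one inequality can accomplish. In §4.2 we apply it in the presence of integer variables.

### 4.1. Leaders of a Random Box

Let $q\ge2$. A *box* is a tuple $B=(B_1,\dots,B_k)$ of subsets of $[q]$. For a word $u\in[q]^k$, write $u\in B$ if $u_j\in B_j$ for all $j$, and $u\in\partial B$ if this fails for exactly one $j$. In a *random box*, the sets $B_j$ are independent and uniformly distributed.

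Given $f:[q]^k\to\mathbb R_+$, call $u$ a *leader* of $(f,B)$ if $u\in B$, $f(u)>0$, and $f(u)>f(u')$ for all $u'\in\partial B$. A random box contains $(q/2)^k$ words on average, but very few of them can be leaders. The proof adapts the induction of Kaibel and Weltge (2015) to large alphabets and real-valued $f$.

LEMMA 2. *For every $f$, the expected number of leaders of a random box is at most 1.*

PROOF. For $k=0$ there is only one word. Let $k\ge1$. For $A\subseteq[q]$ and $u\in[q]^{k-1}$, define $f_A(u)=\max_{a\in A}f(u,a)$, with $f_\emptyset=0$.

Fix $B'=(B_1,\dots,B_{k-1})$ and $u\in B'$. Order the letters $a$ by decreasing $f(u,a)$, breaking ties in a fixed way. Suppose that $(u,a)$ is a leader of $(f,B)$, where $B=(B',B_k)$. Every letter $a'$ preceding $a$ belongs to $B_k$, since otherwise $(u,a')\in\partial B$ and $f(u,a')\ge f(u,a)$.

Let $A$ be $B_k$ with the letters preceding $a$ removed. Then $a$ is the first letter of $A$, so $A$ determines the pair $(a,B_k)$. Moreover, $f_A(u)=f(u,a)>0$. For $u'\in\partial B'$ and $a'\in A$ we have $(u',a')\in\partial B$, and so $f_A(u')<f_A(u)$. Thus $u$ is a leader of $(f_A,B')$.

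It follows that the number of pairs $(a,B_k)$ for which $(u,a)$ is a leader is at most the number of sets $A$ for which $u$ is a leader of $(f_A,B')$. Sum over $u$, divide by $2^q$, and average over $B'$. The induction hypothesis, applied to each $f_A$, completes the proof. $\square$

### 4.2. Integer Variables

Let $k\ge1$, and add the letter $0$ to the alphabet. For a box $B$, let $\psi_1$ be minus the indicator of $B_1$. For $j\ge2$, let $\psi_j$ be the indicator of $[q]\setminus B_j$. Following the squared inequalities of Fiorini et al. (2015), define

$$
\varphi_B(u)=\Bigl(\sum_{j=1}^k\psi_j(u_j)\Bigr)^2,\qquad u\in\{0,\dots,q\}^k. \tag{5}
$$

This function equals 1 on $B$. It vanishes on $\partial B$ and at the all-zero word $\mathbf 0$. Put $V=[q]^k\cup\{\mathbf 0\}$, and write elements of $V^L$ as $v=(v^1,\dots,v^L)$.

We need a bound that grows linearly with the number $L$ of copies. This requires an argument even without integer variables, because formulation size is not additive under products (see Liu 2026, who credits the first counterexample to Shitov).

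Three earlier ideas enter the proof. The word $\mathbf 0$ plays the role of the apex in the result of Tiwary et al. (2017) on pyramids. Step 1 extends the parity argument of Lubin et al. (2022) to a larger modulus and a combination with a negative coefficient. Step 2 is the conditioning device of Göös et al. (2016).

LEMMA 3. *Let $\Gamma$ be the feasible set of a system with $S\ge1$ inequalities, any number of equations, and at most $b$ integer variables. Let $0\le\eta<1/(S+1)$. Suppose that there are points $x(v)\in\Gamma$ for $v\in V^L$, and that for each $\ell\in[L]$ and each box $B$ there is an affine function $g_{\ell,B}$, nonnegative on $\Gamma$, with*

$$
\varphi_B(v^\ell)\le g_{\ell,B}(x(v))\le\varphi_B(v^\ell)+\eta\qquad\text{for all }v\in V^L.
$$

*Then*

$$
S\ge\frac{(L-2b\log S)\,(q/2)^k}{16\,k\log q}. \tag{6}
$$

PROOF. Let $\mu$ be the product distribution on $V^L$ in which each $v^\ell$ is $\mathbf 0$ with probability $1/2$ and is otherwise uniform on $[q]^k$. Classify the $v$ by the residues modulo $S$ of the integer coordinates of $x(v)$. Some class $K$ has $\mu(K)\ge S^{-b}$. Let $\Delta_i(v)\ge0$ be the slack of inequality $i$ at $x(v)$.

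*Step 1: Separating inequalities.* Let $v\in K$ and $v^\ell\in B$. Put $Z=\{v'\in K:\varphi_B(v'^\ell)=0\}$, and suppose that $Z\ne\emptyset$. Say that inequality $i$ *separates* $(v,\ell,B)$ if $\Delta_i(v)>\Delta_i(v')$ for all $v'\in Z$. We claim that some inequality does so.

Otherwise, choose $v_i\in Z$ with $\Delta_i(v_i)\ge\Delta_i(v)$ for each $i\in[S]$, and choose any $v_0\in Z$. Consider

$$
x^*=\frac1S\Bigl(\sum_{i=0}^S x(v_i)-x(v)\Bigr).
$$

The coefficients sum to 1, so $x^*$ satisfies the equations. Its slack in inequality $i$ is at least $(\Delta_i(v_i)-\Delta_i(v))/S\ge0$. It satisfies the integrality requirements because all the points used have the same residues modulo $S$. Thus $x^*\in\Gamma$. But $g_{\ell,B}(x^*)\le((S+1)\eta-1)/S<0$, a contradiction.

*Step 2: Conditioning.* Among all sets $I\subseteq[L]$ and assignments $a\in V^I$, choose one maximizing $(2/3)^{|I|}\mu(K\mid v^I=a)$. Comparison with $I=\emptyset$ gives $(2/3)^{|I|}\ge S^{-b}$. Hence $F=[L]\setminus I$ has at least $L-2b\log S$ elements.

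Let $\nu$ be $\mu$ conditioned on $v\in K$ and $v^I=a$. By Bayes' rule and maximality, for all $J\subseteq F$ and $a'\in V^J$,

$$
\nu(v^J=a')=\frac{\mu(K\mid v^I=a,\ v^J=a')}{\mu(K\mid v^I=a)}\,\mu(v^J=a')\le(3/2)^{|J|}\mu(v^J=a'). \tag{7}
$$

In particular, $1/4\le\nu(v^\ell=\mathbf 0)\le3/4$ for $\ell\in F$. The set $Z$ of Step 1 is therefore nonempty whenever $\ell\in F$.

*Step 3: Counting.* Fix $\ell\in F$. Draw $v$ from $\nu$ and, if $v^\ell\ne\mathbf 0$, draw a random box conditioned on $v^\ell\in B$. Let $P_{i\ell}$ be the probability that $v^\ell\ne\mathbf 0$ and inequality $i$ separates $(v,\ell,B)$. By Step 1,

$$
\sum_{i=1}^S P_{i\ell}\ge1/4. \tag{8}
$$

We bound $P_{i\ell}$ in two ways. First, for $u\in[q]^k$, let $f(u)$ be the largest $\Delta_i(v')$ over $v'\in K$ with $v'^\ell=u$, or zero if there is no such $v'$. If $i$ separates $(v,\ell,B)$, then $v^\ell$ is a leader of $(f,B)$. By (7), $\nu(v^\ell=u)\le q^{-k}$. Also, a random box contains $u$ with probability $2^{-k}$. Lemma 2 gives

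$$
P_{i\ell}\le q^{-k}\sum_u2^k\Pr[u\text{ is a leader of }(f,B)]\le\omega,\qquad\text{where }\omega=(2/q)^k.
$$

Second, fix $i$ and order $F$ as $\ell_1,\ell_2,\dots$ by increasing value of $\max\{\Delta_i(v'):v'\in K,\ v'^\ell=\mathbf 0\}$. If $i$ separates $(v,\ell_j,B)$, then $\Delta_i(v)$ exceeds the first $j$ of these maxima. Therefore $v^{\ell_1},\dots,v^{\ell_j}$ are all nonzero, and (7) gives $P_{i\ell_j}\le(3/4)^j$.

Combining the two bounds,

$$
\sum_{\ell\in F}P_{i\ell}\le\sum_{j\ge1}\min\{\omega,(3/4)^j\}\le\omega\bigl(\log_{4/3}(1/\omega)+4\bigr)\le4\omega k\log q.
$$

Summing over $i$ and using (8) yields $|F|/4\le4S\omega k\log q$, which implies (6). $\square$

## 5. Instances That Need Large Formulations

We now realize the functions (5) as damage plus cost. To obtain the exponent $W$, a policy must encode words of length $k=Wr$ while each project carries only about $r$ letters. All weapons are operational at time 0.

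### 5.1. Damage as a Sum of Squares

Write $d_i^w=T-e_i^w$ for $i=0,1,\dots,N$. Each project will *serve* one or two weapons. If $i$ serves $w$, we shall have $e_i^w>\max\{t_i,e_0^w\}$. Otherwise $e_i^w=e_0^w$, so that $i$ is useless against $w$. Define base costs

$$
c_i^0=\tfrac12\sum_{w\text{ served by }i}(e_i^w-t_i)^2 .
$$

Let $i_1,\dots,i_h$ be the $w$-effective part of a policy $\pi$, and put $i_0=0$, $t_0=0$, and $t_{i_{h+1}}=T$. Integrating $T-e=(T-t)+(t-e)$ between successive completion times shows that the damage caused by $w$ is

$$
\tfrac12T^2+\tfrac12\sum_{j=0}^h\bigl[(t_{i_{j+1}}-e_{i_j}^w)^2-(t_{i_j}-e_{i_j}^w)^2\bigr].
$$

The base costs cancel the subtracted terms with $j\ge1$. With $\kappa=\frac12\sum_w(T^2-(e_0^w)^2)$, we obtain

$$
d(\pi)+c^0(\pi)=\kappa+\tfrac12\sum_w\Bigl[\sum_{j=0}^{h}(t_{i_{j+1}}-e_{i_j}^w)^2+\sum_{i\in X_w}(e_i^w-t_i)^2\Bigr]. \tag{9}
$$

Here the effective part depends on $w$, and $X_w$ consists of the projects of $\pi$ that serve $w$ but lie outside that part.

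Call $\pi$ a *tiling* if (9) equals $\kappa$. This happens exactly when, for every $w$, the intervals $[t_i,e_i^w)$ of the projects in $\pi$ that serve $w$ partition $[e_0^w,T)$. If the data are integers, every other policy has value at least $\kappa+1/2$.

### 5.2. Stations

Projects will be grouped into a sequence of *stations*. A station $p$ serves one or two weapons and holds a set $J_p$ of positions of a word. Two stations are *linked* if they are consecutive among the stations serving some weapon.

The next lemma is a clique embedding in the sense of Fan et al. (2023). Its middle phase uses the sliding windows by which Lincoln et al. (2018) embed cliques in cycles.

LEMMA 4. *For every $r\ge1$ there is a sequence of at most $12W^2r$ stations, serving all weapons, with sets $J_p\subseteq[Wr]$ of size at most $r+1$, such that:*

*(i) every two positions lie together in some station;*

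*(ii) the stations holding any given position are connected by links among themselves;*

*(iii) a station serving two weapons is immediately preceded, on each of them, by a station holding the same set.*

PROOF. Let $R_w=\{(w-1)r+1,\dots,wr\}$. For $w\ne2$, a *meeting* $M(w,J)$ consists of three successive stations holding $J$. The first serves $w$, the second serves weapon 2, and the third serves both. The sequence has three phases.

*Phase 1.* Put $H_1=R_1$ and $H_w=R_w$ for $w\ge3$. For every ordered pair of distinct $w,w'\in[W]\setminus\{2\}$ and every $j\in H_w$, append $M(w,H_w)$ followed by $M(w',H_{w'}\cup\{j\})$. Thus weapon 2 carries one position at a time from $w$ to $w'$.

*Phase 2.* Append, in this order:

- the meeting $M(1,R_1)$;
- for $j=1,\dots,r$, a station serving weapon 1 and holding $\{j,\dots,r+j\}$;
- for $j=r,\dots,1$, a station serving weapon 2 and holding $\{1,\dots,j\}\cup\{r+j,\dots,2r\}$;
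- the meeting $M(1,R_2)$.

*Phase 3.* Repeat Phase 1 with $H_1=R_2$.

There are $12(W-1)(W-2)r+2r+6\le12W^2r$ stations. Property (iii) follows from the definition of a meeting.

For (i), each $R_w$ lies in some station, and Phases 1 and 3 cover all pairs from different groups except those from $R_1\times R_2$. For $i,j\in[r]$, the pair $\{i,r+j\}$ lies in the Phase 2 station with index $j$ on weapon 1 if $j\le i$, and on weapon 2 if $j\ge i$.

For (ii), call weapon 1 the home of the positions in $R_1\cup R_2$, and weapon $w\ge3$ the home of those in $R_w$. The stations that hold a position and serve its home are consecutive on that weapon, so they are connected. Each meeting is connected internally. A meeting that borrows $j$ is linked through weapon 2 to the preceding meeting, which involves the home of $j$. Finally, among the $r$ indexed stations on weapon 2 in Phase 2, a position of $R_1$ occupies an initial segment, linked to $M(1,R_1)$. A position of $R_2$ occupies a final segment, linked to $M(1,R_2)$. $\square$

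### 5.3. Projects and Costs

Let $k=Wr$. Concatenate $L$ copies of the sequence in Lemma 4, using disjoint sets of positions, and number the stations $1,\dots,P$. Let $I_p$ be the intersection of $J_p$ with the set held by the preceding station on a weapon that $p$ serves. Put $I_p=\emptyset$ if there is no such station, and $I_{P+1}=\emptyset$. By Lemma 4(iii), $I_p$ does not depend on the weapon chosen.

Put $\Lambda=(q+1)^{r+1}$ and $T=(P+1)\Lambda$. For an assignment $u$ of letters to positions, let $\langle u|I\rangle$ be its restriction to $I$, read in a fixed order as a number in base $q+1$. For the sets used below this number lies in $[0,\Lambda)$, and $\langle u|\emptyset\rangle=0$.

For each station $p$ and each $u\in\{0,\dots,q\}^{J_p}$, create a CM with one intensity. This project serves the weapons of $p$ and has

$$
t_{(p,u)}=p\Lambda+\langle u|I_p\rangle,\qquad
e_{(p,u)}^w=p'\Lambda+\langle u|I_{p'}\rangle \tag{10}
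$$

for each served $w$. Here $p'$ is the next station serving $w$, or $P+1$ if there is none. Let $e_0^w$ be $\Lambda$ times the index of the first station serving $w$. The conditions of §5.1 hold, the data are integers, and every base cost is at least $1/2$.

Assume from now on that

$$
12W^2r(q+1)^{r+1}L\le N. \tag{11}
$$

Then there are at most $N$ projects, and $T\le2N$.

For an assignment $v=(v^1,\dots,v^L)$ of letters in $\{0,\dots,q\}$ to all positions, let $\pi_v$ contain the project $(p,v|J_p)$ of every station $p$.

LEMMA 5. *The tilings are exactly the policies $\pi_v$. Moreover, let $\varepsilon=1/(4k^2N)$. For every $\ell\in[L]$ and every box $B$ there is a cost vector $c\ge0$ with $\mathrm{OPT}(c)\ge\kappa$ and*

$$
d(\pi_v)+c(\pi_v)=\kappa+\varepsilon\,\varphi_B(v^\ell)\qquad\text{for all }v.
$$

PROOF. By (10), the intervals of $\pi_v$ fit end to end on every weapon. Conversely, in a tiling the first interval on weapon $w$ starts at $e_0^w$, each later one starts where the previous one ends, and the last ends at $T$. Comparing quotients on division by $\Lambda$ shows that the tiling has exactly one project from each station. Comparing remainders shows that the projects of linked stations agree on their common positions. By Lemma 4(ii), they come from a single assignment $v$.

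Expand $\varphi_B(v^\ell)$ into the $k^2$ terms $\psi_j(v_j^\ell)\psi_{j'}(v_{j'}^\ell)$. By Lemma 4(i), each term can be assigned to a station of copy $\ell$ holding both positions. Let $\gamma_{(p,u)}$ be the sum of the terms assigned to $p$, evaluated at $u$. Then $|\gamma_{(p,u)}|\le k^2$ and $\gamma(\pi_v)=\varphi_B(v^\ell)$.

Take $c=c^0+\varepsilon\gamma$, which is positive. Tilings have the stated value, which is at least $\kappa$. Every other policy has value at least $\kappa+1/2-\varepsilon k^2N>\kappa$. $\square$

### 5.4. The Lower Bound

It remains to remove ties from the data, as GKPR assume, and to choose the parameters.

PROPOSITION 2. *Fix $W\ge2$. For all sufficiently large $N$ and all integers $0\le b\le N2^{-3\sqrt{\log N}}$, there is an instance with $W$ weapons and at most $N$ projects such that every formulation with at most $b$ integer variables has size at least*

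$$
\frac{N^W}{(b+1)^{W-1}}\;2^{-O(\sqrt{\log N})}.
$$

*In this instance each CM has one intensity, all weapons are operational at time 0, and the data are integers bounded by a polynomial in $N$. There are no ties among the completion times or among the damage rates of any weapon.*

PROOF. Put $q=\lceil2^{\sqrt{\log N}}\rceil$ and $L=\lceil4W(b+1)\log N\rceil$. Let $r$ be the largest integer satisfying (11). The bound on $b$ ensures $r\ge1$ for large $N$, and (11) gives $r\le\sqrt{\log N}$. By maximality, $12W^2(r+1)(q+1)^{r+2}>N/L$. Since $q+1\le2q$, it follows that

$$
(q/2)^r\ge(N/L)\,2^{-O(\sqrt{\log N})}. \tag{12}
$$

*Removing ties.* Start from the instance of §5.3. Put $\xi=\varepsilon/(8N^W)$ and $D=\lceil2WT/\xi\rceil$. Number the projects, and add $i/(DN)$ to $t_i$. Subtract $i/(DN)$ from $d_i^w$ if $d_i^w=d_0^w$, and add it otherwise. This removes the ties and keeps the data in their permitted ranges.

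For each weapon, the changes in rates and the changes in times each alter the damage by at most $T/D$. The new damage function $\tilde d$ therefore satisfies $|\tilde d(\pi)-d(\pi)|\le\xi$ for every $\pi$.

Multiplying all times and rates by $DN$ gives polynomially bounded integers. This only rescales the damage, and hence the variable $z$ of a formulation, so we may work with $\tilde d$. Let $\Gamma$ be the feasible set of a formulation for $\tilde d$ with $S$ inequalities and at most $b$ integer variables. We may assume $S\le N^W$. Adding a redundant inequality if necessary, we may also assume $S\ge1$.

*The points $x(v)$.* Fix $v\in V^L$, let $\chi$ be the indicator vector of $\pi_v$, and put $c=c^0-\varepsilon\chi>0$. All tilings have $P$ projects. Thus $\pi_v$ beats every other policy by at least $\varepsilon$ for the objective $d+c$. Since $2\xi<\varepsilon$, it minimizes $\tilde d+c'$ for all $c'$ in a neighborhood of $c$.

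Let $x(v)\in\Gamma$ attain the minimum in (2) for $c$, with coordinates $(y,z)$. Throughout that neighborhood,

$$
z+c'\cdot y\ge\tilde d(\pi_v)+c'\cdot\chi,
$$

with equality at $c'=c$. Hence $y=\chi$ and $z=\tilde d(\pi_v)$.

*The functions $g_{\ell,B}$.* Take the vector $c$ that Lemma 5 gives for $\ell$ and $B$, and define

$$
g_{\ell,B}=(z+c\cdot y-\kappa+\xi)/\varepsilon .
$$

Every policy has $\tilde d(\pi)+c(\pi)\ge\kappa-\xi$, so (2) makes $g_{\ell,B}$ nonnegative on $\Gamma$. Its value at $x(v)$ lies between $\varphi_B(v^\ell)$ and $\varphi_B(v^\ell)+\eta$, where $\eta=2\xi/\varepsilon=1/(4N^W)<1/(S+1)$.

Lemma 3 now applies. Because $2b\log S\le L/2$ and $k\log q=O(\log N)$, inequalities (6) and (12) give

$$
S\ge\frac{L\,(q/2)^{Wr}}{32\,k\log q}\ge L\,(N/L)^W\,2^{-O(\sqrt{\log N})}.
$$

Substituting $L=O((b+1)\log N)$ completes the proof. $\square$

## 6. Concluding Remarks and Extensions

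Propositions 1 and 2 together give (1) under their stated assumptions. Setting $b=0$ in Proposition 2 proves consequence (a) of §1. Equating the bounds with $N^2$ proves consequence (b). Thus consistency cannot be dropped cheaply: with it, a network of quadratic size handles any number of weapons, whereas without it each additional weapon raises by one the exponent of the best linear formulation. The integer variables of the GKPR model can be thinned out without raising the order of its size, but the possible saving shrinks as $W$ grows. For ten weapons, the number used in their experiments, the optimal exponent is $8/9$.

The lower bound applies whether the budget is priced or imposed as one row. The upper bound is exact for the priced problem. If a budget row is added to the formulation of §3, the result is a relaxation whose solutions correspond to randomized policies that meet the budget in expectation. Both bounds concern worst-case model size for large $N$, and neither predicts solver times on small instances.

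Several questions remain open. For two weapons and arbitrary real data, our bounds for linear formulations are $N^{2-o(1)}$ and $O(N^3)$. We also do not know the trade-off for models that tolerate a fixed relative error, or for models with temporal budget constraints.

## Appendix

### Proof of the Last Assertion of Lemma 1

For $W=2$ the master network has $O(n^2)$ arcs. It suffices to represent each of the $O(n)$ flows $x^{w,i}$ by $O(n\log^2(2n)\log^2(2U))$ inequalities. Fix one such flow $x$ and suppress $w$. We keep its $O(n)$ variables on edges that are not inner.

Recursive halving partitions its inner edges into products $I\times J$, where $I$ precedes $J$ and $\sum(|I|+|J|)=O(n\log(2n))$. The flow on $I\times J$ enters the system only through its row sums $\mu_i$, its column sums $\nu_j$, and its length

$$
\sum_{i,j}x_{ij}d_i\tau_j-\sum_i\mu_id_i\tau_i .
$$

We replace it by vectors $\mu,\nu\ge0$ with equal totals. We replace the first sum by a variable bounded below by $\Psi(\mu,\nu)$, the minimum of that sum over nonnegative matrices with these margins. Properties (i) and (ii) are preserved, the latter by taking a minimizing matrix.

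To describe $\Psi$, sort the rows by increasing $d_i$ and the columns by increasing $\tau_j$. Let $p_a$ and $p'_h$ be the successive increments of these two lists, starting from zero. They are integers in $[0,U]$. Let $F_a$ be the total of $\mu$ in rows $a$ and later, and let $G_h$ be the total of $\nu$ in columns before $h$.

Every feasible matrix puts mass at least $(F_a-G_h)_+$ in the rows from $a$ on and the columns from $h$ on. Matching the largest $d_i$ with the smallest $\tau_j$ attains all these bounds at once. Hence

$$
\Psi=\sum_{a,h}p_ap'_h\,(F_a-G_h)_+ .
$$

Expanding the increments in binary writes $\Psi$ as a nonnegative combination of $O(\log^2(2U))$ unweighted sums over product sets $A\times H$. With $\Phi(u)=\sum_{i<j}\max\{u_i,u_j\}$, each such sum is

$$
\sum_{a\in A,\,h\in H}(F_a-G_h)_+=\Phi(F_A,G_H)-\Phi(F_A)-\Phi(G_H)-|A|\sum_{h\in H}G_h .
$$

The sequences $F$ and $G$ are monotone, so the last three terms are linear in $(\mu,\nu)$.

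For $u\in\mathbb R^m$, $\Phi(u)$ is the maximum of $u\cdot u'$ over the convex hull of the permutations $u'$ of $(0,\dots,m-1)$. Goemans (2015) proved that this polytope, the permutahedron, is a projection of a polyhedron with $O(m\log m)$ inequalities. By linear programming duality, the epigraph of $\Phi$ also has such a description.

Thus $I\times J$ needs $O(m\log(2m)\log^2(2U))$ inequalities, where $m=|I|+|J|$. Summing over the products proves the assertion. $\square$
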